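# Tight Determinant Bounds for Extremely Ill-Conditioned Linear Systems with Inexact Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro, O'Neal and Nemirovski showed that an adaptively preconditioned conjugate gradient method solves an $n\times n$ system $Ax=b$ with $A\succeq I$ to accuracy $\epsilon$ using $\mathcal O(\log\det A+\sqrt n\log\epsilon^{-1})$ exact products with $A$. We ask what remains of this bound when each product or residual carries a worst-case normwise relative error $\delta\le10^{-4}$, all other arithmetic being exact. We first show that one very large eigenvalue, which costs a single iteration in exact arithmetic, can multiply the cost of every algorithm, even a randomized one with unlimited memory. We then give a deterministic algorithm that matches this lower bound. For fixed small $\epsilon$ and large $n$ and $D$, the optimal number of queries on systems with $A\succeq I$ and $\log\det A\le D$ is
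$$\Theta\left(\Big(1+\frac{D}{\log\delta^{-1}}\Big)\min\Big\{n,\frac{D}{\log D}\Big\}\right).$$
At fixed precision and in high dimension, this is nearly quadratic in $D$. The exact-arithmetic bound can be retained on this class if and only if $\log\delta^{-1}=\Omega(D/\log D)$.

**Keywords:** Conjugate gradient algorithm, adaptive preconditioning, inexact matrix-vector products, lower bounds, oracle complexity.

**AMS subject classifications:** 65F10, 65F35, 65Y20, 68Q17.

## 1 Introduction

This paper concerns the number of matrix-vector products needed to solve $Ax=b$, where $A$ is an $n\times n$ symmetric matrix with $I\preceq A\preceq\kappa I$. We are interested in extremely ill-conditioned systems, for which $\kappa$ may far exceed the reciprocal of the relative accuracy of the products.

In exact arithmetic, large eigenvalues are cheap. Each one costs the conjugate gradient (CG) method at most one extra iteration, whatever its size [1]. Roundoff spoils this property, and Monteiro, O'Neal and Nemirovski [13] proposed adaptive ellipsoid preconditioning as a remedy. Their method reduces the energy of the error by a factor $\epsilon$ in
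$$\mathcal O(\log\det A+\sqrt n\log\epsilon^{-1})\tag{1}$$
steps, each using $\mathcal O(1)$ products. The cost of ill-conditioning in (1) is logarithmic and is paid only once. However, the proof assumes exact arithmetic, and [13] closes by noting that its guarantees are lost in finite precision.

We determine how far (1) can be carried when products and residuals have relative error $\delta$. The main construction adds to a given system one variable and one large eigenvalue. Each new product with the original matrix then costs any algorithm $\Omega(\log\kappa/\log\delta^{-1})$ queries on average. Thus the cost of the large eigenvalue is multiplicative, and no preconditioning or reorthogonalization can make it additive. We also give an algorithm that pays no more than this. The two bounds agree up to an absolute constant in all five parameters $n$, $\kappa$, $\det A$, $\epsilon$ and $\delta$. This requires that $\epsilon$ and $\delta$ be small, and that a certain effective dimension $k\le n$ exceed a constant and satisfy $k^{32}\le\kappa$ (Theorem 2.1).

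Lower bounds for exact products go back to Nemirovski and Yudin [15]. For randomized algorithms, see Braverman et al. [4], Shamir [18], and Dereziński, Epperly and Meyer [8], who also treat the additive cost of outlying singular values. Such bounds cannot exceed $n$, while ours is unbounded for fixed large $n$. The repeated cost of large eigenvalues in finite-precision CG is explained by the work of Greenbaum [9]; see also [14]. Those results concern particular recurrences and the associated polynomial approximation problems.

The relative error model is classical in optimization [16]. In it, gradient descent needs $\mathcal O(\kappa\log\epsilon^{-1})$ queries for fixed $\delta<1$ [7], and acceleration is available when $\delta=\mathcal O(\kappa^{-1/2})$ [11]. Closest in spirit to our upper bound is Rump's method [17] for inverting extremely ill-conditioned matrices. It is observed to need about $\log\kappa/\log\delta^{-1}$ accurately rounded matrix-matrix products. Corollary 2.3 shows that, in our normwise model, the corresponding number of matrix-vector products is necessary even for one right-hand side. The sources of individual techniques are given where they are used.

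Subsection 1.1 fixes notation. Section 2 describes the model and states the main result. Section 3 proves the lower bound, and Section 4 develops the matching algorithm. Section 5 discusses the limits of the results.

### 1.1 Terminology and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto a subspace $V$. For a positive definite system with matrix $A$ and solution $x_*$, the energy is
$$\Phi_A(x):=\tfrac12(x-x_*)^TA(x-x_*).$$
A point $x$ is an *$\epsilon$-solution* if $\Phi_A(x)\le\epsilon\Phi_A(0)$. Right-hand sides are nonzero. Logarithms are natural, and $\operatorname{Ent}$ denotes the Shannon entropy of a discrete random variable. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2 The Model and the Main Result

This section defines the complexity that we study, states its value, and derives two consequences.

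**Definition 1** A *$\delta$-oracle* for $(A,b)$ answers each query $(x,t)\in\mathbb R^n\times\mathbb R$ with a vector $\tilde r$ such that
$$\|\tilde r-(Ax-tb)\|\le\delta\|Ax-tb\|.$$
The answer may depend on earlier queries.

The choice $t=0$ gives a product, and $t=1$ gives a residual. The error is measured against the result itself, so the oracle never suffers from cancellation.

An algorithm knows $b$ and all parameters exactly, but learns about $A$ only through the oracle. Between queries it may perform any measurable computation and use an independent random seed.

**Definition 2** The number $N=N(n,\kappa,D,\epsilon,\delta)$ is the least $T$ for which some algorithm making $T$ queries returns an $\epsilon$-solution with probability at least $2/3$, for every $b$, every symmetric $n\times n$ matrix with
$$I\preceq A\preceq\kappa I,\qquad\log\det A\le D,\tag{2}$$
and every $\delta$-oracle.

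Throughout the paper, we set
$$L:=\log\epsilon^{-1},\qquad p:=\log\delta^{-1},\qquad K:=\frac{D+L}{1+|\log(D/L)|},\qquad k:=\min\Big\{n,\;K+\frac Lp\Big\}.$$
If $D,L\ge1$, then $K\ge\max\{D,L\}/(1+\log\max\{D,L\})\ge D/(1+\log D)\ge1$.

**Theorem 2.1** *Assume that $0<\delta\le10^{-4}$ and $\kappa,D,L\ge1$, and let*
$$N_*:=k\Big(1+\frac{\log\kappa}{p}\Big)+\frac Lp .$$

*(a) A deterministic algorithm finds an $\epsilon$-solution of every system satisfying (2) with $\mathcal O(N_*)$ queries.*

*(b) There is an absolute constant $k_0$ such that $N=\Omega(N_*)$ whenever $L\ge40$, $k\ge k_0$ and $k^{32}\le\kappa\le e^D$.*

Statement (b) is proved in Section 3 and statement (a) in Section 4. The condition $\kappa\le e^D$ loses nothing, since $\lambda_{\max}(A)\le\det A$ when $A\succeq I$. Taking $\kappa=e^D$ gives the setting of [13], in which only the determinant is bounded.

**Corollary 2.2** *Let $\kappa=e^D$ and $\delta\le10^{-4}$.*

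*(a) Fix $\epsilon\le e^{-40}$. For all sufficiently large $n$ and $D$, and with constants depending only on $\epsilon$,*
$$N=\Theta\big((1+D/p)\min\{n,D/\log D\}\big).$$

*(b) Let $p$ be a function of $D$. The bound $N=\mathcal O(D+\sqrt n\,L)$ holds for all $n$, all $L\ge1$ and all large $D$ if and only if $p=\Omega(D/\log D)$.*

**Proof:** For fixed $L$ we have $k=\Theta(\min\{n,D/\log D\})$, so Theorem 2.1 applies and gives (a). Necessity in (b) follows from (a) with $L=40$ and $n=\lceil D/\log D\rceil$.

Conversely, if $p=\Omega(D/\log D)$, then $N=\mathcal O(k\log D+L)$. If $L\le D^{3/4}$ or $n\le D/\log D$, then $k=\mathcal O(D/\log D)$. Otherwise $k\le D+2L\le3D^{1/4}L$ and $D^{1/4}\log D=\mathcal O(\sqrt n)$. ∎

We may instead bound only the condition number.

**Corollary 2.3** *Let $n\ge\max\{k_0,2\}$, $\kappa\ge n^{32}$, $\epsilon\le e^{-40}$ and $\delta\le10^{-4}$. The optimal number of queries on the class $I\preceq A\preceq\kappa I$ is*
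$$\Theta\Big(n+\frac{n\log\kappa+\log\epsilon^{-1}}{\log\delta^{-1}}\Big).$$

**Proof:** Take $D=n\log\kappa\ge32n\log n$. Then $K\ge D/(1+\log D)\ge n$, so $k=n$. ∎

## 3 The Lower Bound

The proof has three parts. Subsection 3.1 contains the main construction, which converts lower bounds for exact products into larger ones for inexact products. Subsection 3.2 supplies systems that are hard for exact products. Subsection 3.3 combines the two within the determinant budget.

### 3.1 Hiding a System Behind One Large Eigenvalue

Consider a positive definite system $Hu=b_0$ of order $m$, with solution $u_*$. We add a scalar variable $y$ and tie it to $\xi^Tu$ by a stiff penalty, where $\xi\in\mathbb R^m$ is short and unknown. For $M>0$, let
$$A(H,\xi):=\begin{pmatrix}H&0\\0&0\end{pmatrix}+M\begin{pmatrix}-\xi\\1\end{pmatrix}\begin{pmatrix}-\xi\\1\end{pmatrix}^T,\qquad b:=\begin{pmatrix}b_0\\0\end{pmatrix}.$$
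Write $A=A(H,\xi)$, $x=(u,y)$ and $\tau:=y-\xi^Tu$. The solution of $Ax=b$ is $(u_*,\xi^Tu_*)$, and
$$\det A=M\det H,\qquad\Phi_A(x)=\Phi_H(u)+\tfrac M2\tau^2,\tag{3}$$
$$Ax-tb=\big(Hu-tb_0-M\tau\xi,\;M\tau\big).\tag{4}$$

Unless $\tau$ is tiny, the last entry of (4) dominates, and the oracle can withhold $Hu$. To see $Hu$, an algorithm must therefore know $\xi^Tu$ to about $\log M$ digits. A query reveals only about $p$ digits, and the search starts afresh for each new direction $u$. The next theorem makes this precise.

**Theorem 3.1** *Let $m\ge8$, $\delta\le10^{-4}$, $\beta\ge1$ and $M\ge\max\{\beta,m,4/\delta\}^8$. There exist a random vector $\xi$, whose law depends only on $m$ and $M$, and a rule for answering queries, with the following properties.*

*(a) If $I\preceq H\preceq\beta I$, then the rule is a $\delta$-oracle for $(A(H,\xi),b)$, and*
$$(1+1/m)^{-1}I\preceq A(H,\xi)\preceq2MI.$$

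*(b) Given $\xi$ and $b_0$, the rule accesses $H$ only through exact products. For every fixed $H$ and every deterministic algorithm making $T$ queries, the number $F$ of these products satisfies*
$$\mathbb EF\le\frac{6pT}{\log M}.$$

The proof follows a lemma on rounding. Put $a:=\delta/4$, and define
$$[\tau]:=\operatorname{sign}(\tau)\exp\big(a\lfloor a^{-1}\log|\tau|\rfloor\big),\qquad[0]:=0.$$
Then $|[\tau]-\tau|\le a|\tau|$. Each level set of $[\cdot]$ is an interval on which the sign is constant. The exponent range is unbounded, but the lemma shows that the exponent carries little information.

We use two standard facts [12, Section 5]. Marginals of log-concave densities are log-concave. Also, a log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$.

**Lemma 3.2** *If $\delta\le10^{-4}$ and the random variable $\tau$ is constant or has a log-concave density, then $\operatorname{Ent}([\tau])\le2p$.*

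**Proof:** The constant case is trivial. Otherwise, let $\mu^2:=\mathbb E\tau^2$, let $\varsigma$ be the standard deviation of $\tau$, and put $\pi(\omega):=\Pr(|\tau|\le\omega\mu)$. The density bound gives $\pi(\omega)\le2\omega\mu/\varsigma$.

For $\omega\le1/4$ we also have $\pi(\omega)\le4\varsigma^2/\mu^2$. This is trivial if $\varsigma>\mu/2$. If $\varsigma\le\mu/2$, then $|\mathbb E\tau|\ge3\mu/4$, and it follows from Chebyshev's inequality. Multiplying the square of the first bound by the second gives $\pi(\omega)^3\le16\omega^2$. Hence $\pi(\omega)\le3\omega^{2/3}$, which holds trivially for $\omega>1/4$ as well. Therefore
$$\mathbb E\big|\log(|\tau|/\mu)\big|\le\frac{\mathbb E|\tau|}{\mu}+\int_0^\infty\pi(e^{-v})\,dv\le1+\frac92 .$$

The integer $j:=\lfloor a^{-1}\log|\tau|\rfloor-\lfloor a^{-1}\log\mu\rfloor$ thus satisfies $a\,\mathbb E|j|\le6$. Since $\sum_{i\in\mathbb Z}e^{-a|i|}\le3/a$, Gibbs' inequality gives $\operatorname{Ent}(j)\le\log(3/a)+6$. Including the sign, we obtain $\operatorname{Ent}([\tau])\le p+\log24+6\le2p$. ∎

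The proof below bounds the entropy of the transcript from both sides. This is a standard method for oracle lower bounds; see, for example, [3].

**Proof of Theorem 3.1:** Let $\sigma:=M^{-1/8}/\sqrt{2m}$. Draw $\xi$ from the Gaussian law $\mathcal N(0,\sigma^2I)$ conditioned on $\|\xi\|\le M^{-1/8}$. By Markov's inequality, the conditioning event has probability at least $1/2$.

The rule maintains a subspace $V\subseteq\mathbb R^m$, initially $\{0\}$. Call a query $((u,y),t)$ *fresh* if
$$|\tau|<M^{-3/4}\operatorname{dist}(u,V).\tag{5}$$
On a fresh query, the rule adds $u$ to $V$ and computes $Hu$. It therefore always knows $H$ on $V$. It then answers the query, fresh or not, with
$$\tilde r:=\big(HP_Vu-tb_0,\;M[\tau]\big).\tag{6}$$

We first prove (a). When (6) is formed, we have $\operatorname{dist}(u,V)\le M^{3/4}|\tau|$. By (4), the error in the first block is at most
$$\beta M^{3/4}|\tau|+M|\tau|\|\xi\|\le2M^{-1/8}\cdot M|\tau|\le\tfrac\delta2M|\tau|.\tag{7}$$
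The error in the last entry is at most $\frac\delta4M|\tau|$. Since $M|\tau|\le\|Ax-tb\|$, the rule is a $\delta$-oracle. The eigenvalue bounds follow from $\|A\|\le\beta+M(1+\|\xi\|^2)\le2M$ and
$$\|u\|^2+y^2\le(1+2\|\xi\|^2)\|u\|^2+2\tau^2\le(1+1/m)(u^THu+M\tau^2).$$

For (b), fix $H$ and the algorithm. Let $Z_i$ consist of $[\tau_i]$ and a bit indicating whether query $i$ is fresh. The values $Z_1,\dots,Z_{i-1}$ determine the earlier answers, the current $V$, and query $i$. Given these values, each value of $Z_i$ corresponds to an interval of values of $\tau_i=y_i-\xi^Tu_i$.

By induction, the set of $\xi$ producing a given record $(Z_1,\dots,Z_{i-1})$ is convex. Conditioned on any record of positive probability, $\xi$ therefore has a log-concave density. Hence $\tau_i$ is constant or has a log-concave density. Lemma 3.2 and the chain rule give
$$\operatorname{Ent}(Z_1,\dots,Z_T)\le T(2p+\log2)\le3pT.\tag{8}$$

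Now fix a complete record with $F\ge1$ fresh queries. It determines their vectors $u$, and we let $q_1,\dots,q_F$ be the Gram–Schmidt orthonormalization of these vectors. The coefficient of $q_l$ in the $l$th fresh vector is exactly the distance appearing in (5). Thus, given $\xi^Tq_1,\dots,\xi^Tq_{l-1}$, inequality (5) confines $\xi^Tq_l$ to an interval of length $2M^{-3/4}$.

Under the unconditioned Gaussian law these coordinates are independent, and each such interval has probability at most $M^{-3/4}/\sigma$. The record therefore has probability at most
$$2\big(M^{-3/4}/\sigma\big)^F\le\big(\sqrt{8m}\,M^{-5/8}\big)^F\le M^{-F/2}.$$
The bound $M^{-F/2}$ also holds when $F=0$. It follows that $\operatorname{Ent}(Z_1,\dots,Z_T)\ge\frac12\log M\cdot\mathbb EF$. Comparison with (8) proves (b). ∎

### 3.2 Exact Products Revisited

We need hard systems whose order is proportional to the number of products, since every dimension uses part of the determinant budget. We follow the Wishart method of Braverman et al. [4]. A rectangular Gaussian factor lets us tune the spectrum to the accuracy.

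Let $X$ be an $m\times d$ matrix of independent standard Gaussians, where $d=m+s$. Then $W:=XX^T$ is a Wishart matrix with parameters $(m,d)$. We use the following known facts.

**W1.** (Bartlett decomposition.) In any fixed orthonormal basis,
$$W=\begin{pmatrix}\chi^2&\chi g^T\\\chi g&gg^T+W'\end{pmatrix}.$$
Here $\chi^2$ is chi-squared with $d$ degrees of freedom, $g$ is standard Gaussian, $W'$ is Wishart with parameters $(m-1,d-1)$, and the three are independent. Moreover, for a fixed unit vector $q$, the variable $1/(q^TW^{-1}q)$ is chi-squared with $s+1$ degrees of freedom.

**W2.** ([6, Theorem II.13].) With probability at least $1-2e^{-m/2}$, all singular values of $X$ lie in $[\sqrt d-2\sqrt m,\sqrt d+2\sqrt m]$.

**W3.** ([10, Proposition A.3].) If $m\ge2$, then with probability at least $1-2^{-(s+1)}$ the smallest singular value of $X$ is at least $(s+1)/(2e\sqrt d)$.

**Lemma 3.3** *Let $m\ge16$ be even, let $s\ge5$, and consider $Wu=b_0$ for a fixed unit vector $b_0$.*

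*(a) Suppose that a possibly randomized procedure adaptively chooses at most $m/2$ vectors and observes their exact products with $W$. Let $V$ be their span. With probability at least $0.98$,*
$$\min_{u\in V}\Phi_W(u)\ge10^{-4}(1+8s/m)^{-m/2}\,\Phi_W(0).$$

*(b) There are numbers $\alpha>0$ and $\gamma=\mathcal O(\max\{(m/s)^2,(m/s)^{1/2}\})$, depending only on $m$ and $s$, such that $I\preceq W/\alpha\preceq(1+\gamma)I$ with probability at least $0.98$.*

**Proof:** We begin with a Gaussian estimate. Let $g$ be standard Gaussian in $\mathbb R^l$ with $l>4$, and let $z\in\mathbb R^l$. Integrating the Laplace transform of $\|z+g\|^2$ and substituting $v=2\omega/(1+2\omega)$ gives
$$\begin{aligned}\mathbb E\|z+g\|^{-2}&=\int_0^\infty(1+2\omega)^{-l/2}e^{-\omega\|z\|^2/(1+2\omega)}\,d\omega\\&=\frac12\int_0^1(1-v)^{l/2-2}e^{-v\|z\|^2/2}\,dv\le\frac1{\|z\|^2+l-4}.\end{aligned}\tag{9}$$

For (a), fix the seed. We may assume that the procedure chooses exactly $m/2$ orthonormal vectors. Let $V_i$ be the span of the first $i$ of them, and let $W_i$ be the Schur complement of $W$ on $V_i^\perp$, extended by zero on $V_i$. The first $i$ answers determine $W-W_i$. Observing $Wq$ for the next vector $q$ is therefore equivalent to observing $W_iq$. By W1 and induction, the conditional law of $W_i$ on $V_i^\perp$, given the first $i$ answers, is Wishart with parameters $(m-i,d-i)$.

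Let $u_i$ minimize $\Phi_W$ over $V_i$, and put $\rho_i:=b_0-Wu_i\in V_i^\perp$. This vector is determined by the first $i$ answers. Block elimination gives $2\Phi_W(u_i)=\rho_i^TW_i^{-1}\rho_i$, with the inverse taken on $V_i^\perp$.

Write $\rho_i=cq+z$ with $z\perp q$. One more elimination step gives $\rho_{i+1}=z-cg/\chi$, where $\chi$ and $g\in\mathbb R^{m-i-1}$ come from W1 applied to $W_i$. Condition on the past and on $\chi$. By (9) and the convexity of $v\mapsto1/v$, the expectation of $\|\rho_{i+1}\|^{-2}$ is at most
$$\frac1{\|z\|^2+c^2(m-i-5)/\chi^2}\le\frac1{\|\rho_i\|^4}\Big(\|z\|^2+\frac{c^2\chi^2}{m-i-5}\Big).$$
Since $\mathbb E\chi^2=d-i$, and $m-i-5\ge m/4$ for $i<m/2$, we obtain
$$\mathbb E\|\rho_{i+1}\|^{-2}\le\frac{d-i}{m-i-5}\,\mathbb E\|\rho_i\|^{-2}\le\Big(1+\frac{8s}m\Big)\mathbb E\|\rho_i\|^{-2}.$$
The last assertion of W1 now gives
$$\mathbb E\frac1{2\Phi_W(u_{m/2})}\le(s+1)\Big(1+\frac{8s}m\Big)^{m/2},\qquad\mathbb E\,2\Phi_W(0)=\frac1{s-1}.$$
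By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{\Phi_W(0)/\Phi_W(u_{m/2})}\le\sqrt{3/2}\,(1+8s/m)^{m/4}.$$
Markov's inequality proves (a).

For (b), suppose first that $d\ge16m$. The squared ratio of the endpoints in W2 is then at most $1+32\sqrt{m/d}$. If $d<16m$, then W2 and W3 place the singular values in $[s/(2e\sqrt d),3\sqrt d]$, and the squared ratio is at most $(96e\,m/s)^2$. In both cases the failure probability is at most $2e^{-8}+2^{-6}<0.02$. ∎

### 3.3 Proof of Theorem 2.1(b)

Hard systems of order less than $n$ suffice. Indeed, we may append an identity block to the matrix and zeros to the right-hand side, and answer the new coordinates exactly. This preserves (2) and the validity of the oracle, and the new coordinates of the output can only increase the energy.

**Step 1: the term $L/p$.** Consider the scalar equation $\lambda x=1$, with $\lambda$ uniform on $[1,2]$, and answer $(x,t)$ with $[\lambda x-t]$. Fix the seed. Given the earlier answers, $\lambda$ is uniform on an interval. By Lemma 3.2, a transcript of $T$ answers has entropy at most $2pT$.

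Transcripts of probability below $\epsilon^{1/4}$ therefore have total probability at most $8pT/L$. There are at most $\epsilon^{-1/4}$ other transcripts. An output $x$ succeeds only if $|\lambda x-1|\le\sqrt\epsilon$. This forces $x\ge1/4$, so it holds on a set of $\lambda$ of measure at most $8\sqrt\epsilon$. The success probability is thus at most $8pT/L+8\epsilon^{1/4}$. Since $L\ge40$, we get $N\ge L/(13p)$.

**Step 2: the base system.** Let $c_0\le1/8$ be a small absolute constant, and let $m$ be the largest even integer not exceeding $c_0k$. We choose $k_0$ after $c_0$, so that $m\ge\max\{16,c_0k/2\}$. Note that $m+1\le n$ and $D\ge32\log k\ge8$. Put
$$s:=\Big\lfloor\frac m8\big(e^{L/m}-1\big)\Big\rfloor.$$
Then $s\ge\lfloor L/8\rfloor\ge5$, and
$$10^{-4}(1+8s/m)^{-m/2}\ge10^{-4}e^{-L/2}>2\epsilon.\tag{10}$$

Let $H:=W/\alpha$ be as in Lemma 3.3, and let $\mathcal G$ be the event $I\preceq H\preceq(1+\gamma)I$. Part (a) of that lemma applies equally to $H$, since the energy ratio there is unchanged by scaling $W$. From $m/s\le16/(e^{L/m}-1)$ we obtain, for an absolute constant $C\ge1$,
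$$\gamma\le C(m/L)^2\ \text{ if }m\ge L,\qquad\gamma\le Ce^{-L/(2m)}\ \text{ if }m\le L.\tag{11}$$
In particular, $\beta:=1+\gamma\le2Cm^2\le k^2$ when $c_0$ is small.

**Step 3: the determinant.** We claim that on $\mathcal G$ there is a matrix $H_1$ with
$$I\preceq H_1\preceq H\preceq2H_1,\quad\|H-H_1\|\le\frac\delta8,\quad H_1^{-1}b_0=H^{-1}b_0,\quad\log\det H_1\le\frac D4.\tag{12}$$

Suppose first that $K\ge L/p$, so that $m\le2c_0K$. We take $H_1:=H$ and use $\log\det H\le m\log(1+\gamma)$.

- If $D\ge L$, then $m\le4c_0D/(1+\log(D/L))\le D$, and (11) gives $\gamma\le C(D/L)^2$.
- If $D<L$, then $m\le4c_0L/(1+\log(L/D))$, and (11) gives $\gamma\le CD/L$.

In both cases $\log\det H=\mathcal O(c_0D)$, which proves (12) for small $c_0$.

Suppose next that $K<L/p$. Here $\det H$ may be too large, so we let the errors imitate $H$. We have $m\le2c_0L/p$, and (11) gives $\gamma\le C\delta^{1/(4c_0)}\le\delta/8$ for small $c_0$. With $R:=H-I$ and $u_*:=H^{-1}b_0$, set
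$$H_1:=I+\frac{Ru_*u_*^TR}{u_*^TRu_*},$$
or $H_1:=I$ if $Ru_*=0$. Then $H_1u_*=b_0$, and $I\preceq H_1\preceq H$ by the Cauchy–Schwarz inequality. Since $H_1-I$ has rank at most one, $\det H_1\le1+\gamma$. This proves (12).

**Step 4: the term $k(1+\log\kappa/p)$.** Assume first that $\kappa\ge(8/\delta)^{16}$. Since also $\kappa\ge k^{32}$, Theorem 3.1 applies with $M:=\sqrt\kappa$ and with $\delta/2$ in place of $\delta$. Draw $\xi$ independently of $H$. We answer queries by the rule for $A:=A(H,\xi)$, but take the true matrix to be $A_1:=A(H_1,\xi)$.

On $\mathcal G$, the two systems have the same solution $x_*$, and $A_1\succeq I/2$. Hence
$$\|(Ax-tb)-(A_1x-tb)\|=\|(A-A_1)(x-tx_*)\|\le\tfrac\delta4\|A_1x-tb\|.$$
The answers therefore have relative error at most $\frac\delta2(1+\frac\delta4)+\frac\delta4\le\delta$ for $(A_1,b)$.

Multiply the system and all answers by the known factor $1+1/m$. The resulting matrix satisfies (2). Its eigenvalues lie in $[1,4M]\subseteq[1,\kappa]$, and by (3) and (12) its log-determinant is at most $2+D/2+D/4\le D$.

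Consider an algorithm making $T\le m\log\kappa/(1300p)$ queries, with output $(\hat u,\hat y)$. Theorem 3.1(b), applied for each $H$ and each seed, gives
$$\mathbb EF\le\frac{12(p+\log2)T}{\log\kappa}\le\frac m{100}.$$
Thus $\Pr(F\ge m/2)\le0.02$.

Now regard $\xi$ as part of the seed. The algorithm and the rule together form a procedure that uses exact products with $H$. Stop this procedure if $F$ reaches $m/2$, and otherwise append $\hat u$ as its last vector. By Lemma 3.3(a) and (10),
$$\Pr\big(\Phi_H(\hat u)\le2\epsilon\Phi_H(0)\big)\le0.02+0.02.$$
On $\mathcal G$, however, relations (3) and (12) show that an $\epsilon$-solution of the true system satisfies
$$\Phi_H(\hat u)\le2\Phi_{H_1}(\hat u)\le2\epsilon\Phi_{H_1}(0)\le2\epsilon\Phi_H(0).$$
An algorithm meeting Definition 2 would achieve this with probability at least $0.98\cdot\frac23$, a contradiction. Therefore $N>m\log\kappa/(1300p)$. Since $\log\kappa\ge p$ in this case, $N=\Omega(k(1+\log\kappa/p))$.

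Finally, assume that $\kappa<(8/\delta)^{16}$, so that $\log\kappa\le20p$. Take the true system to be $H_1u=b_0$, and answer $(u,t)$ with $Hu-tb_0$. On $\mathcal G$, (12) shows that this is a $\delta$-oracle for a system satisfying (2). Each query uses one product with $H$, so the same argument gives $N\ge m/2=\Omega(k(1+\log\kappa/p))$. Together with Step 1, this completes the proof. ∎

## 4 An Adaptive Algorithm Attaining the Bound

This section proves Theorem 2.1(a). As in [13], the algorithm tests a matrix only at the current point, makes a rank-one update when the test fails, and has its updates counted by a determinant. Here the matrix is a least-squares model $B$ of $A$, which tolerates errors in the data.

The algorithm also keeps a subspace $V$ and a center $z\in V$. At each step it uses the model to look for a proximal point $z+h$, with $h\in V$ and $A(z+h)-b+\nu h\approx0$. One query then leads to one of three actions. If the model predicted the answer poorly, it is *updated*. If the prediction was good but $V$ is too small, then $V$ is *expanded*. Otherwise the center is *moved*.

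Since $B$ need not be symmetric or definite, the model equation may be singular. We therefore solve it in homogeneous form.

**Algorithm ALS (adaptive least squares)**

**Start:** Given $b$, a $\delta$-oracle, and constants $\kappa$, $\epsilon$ and $\nu\ge\theta:=\sqrt\delta$.

1. Set $V=\{0\}$, $z=0$, $B=0$, $\lambda=\delta^2/\kappa^2$, $S=\lambda I$ and $J=\lceil L/\log(1+1/\nu)\rceil$.
2. **While** fewer than $J$ moves have been made **do**
   - (a) Find a nonzero pair $(h,t)\in V\times\{0,1\}$ such that $w\perp V$, where $x:=tz+h$, $\hat r:=Bx-tb$ and $w:=\hat r+\nu h$.
   - (b) Query $(x,t)$ to obtain $\tilde r$. **If** $t=1$ and $\|\tilde r\|\le\frac12\sqrt{\epsilon/\kappa}\,\|b\|$, **then** return $x$.
   - (c) **If** $\|\tilde r-\hat r\|>\theta\|\tilde r\|$, **then** (*update*) set $S=S+xx^T/\|\tilde r\|^2$, and then $B=B+(\tilde r-\hat r)x^TS^{-1}/\|\tilde r\|^2$.
   - (d) **Else if** $\|w\|>\frac14\|\tilde r\|$, **then** (*expansion*) set $V=V+\operatorname{span}\{w\}$.
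   - (e) **Else** (*move*) set $z=x$.

   **end (while)**
3. Return $z$.

Step 2(a) imposes $\dim V$ homogeneous linear equations on $\dim V+1$ unknowns. It therefore has a nonzero solution, which can be scaled so that $t\in\{0,1\}$. If $t=0$, then $Ax\ne0$, so $\tilde r\ne0$ whenever step 2(c) is reached.

For the rest of this section, assume (2) and $\delta\le10^{-4}$. Write $r:=Ax-tb$ and $g:=r+\nu h$. We always have $\|r\|\le2\|\tilde r\|$. At an expansion or a move, we also have
$$\|g-w\|=\|r-\hat r\|\le(2\delta+\theta)\|\tilde r\|\le2\theta\|\tilde r\|.\tag{13}$$

The test for a move is a relative error criterion for proximal steps, of the kind introduced by Solodov and Svaiter [19].

**Lemma 4.1** *Any point returned by Algorithm ALS is an $\epsilon$-solution.*

**Proof:** If step 2(b) returns $x$, then $2\Phi_A(x)\le\|r\|^2\le\epsilon\|b\|^2/\kappa\le2\epsilon\Phi_A(0)$.

At a move, (13) gives $\|g\|\le(\frac14+2\theta)(1+\delta)\|r\|\le\frac12\|r\|$. Hence
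$$-\nu r^Th=r^T(r-g)\ge\tfrac12\|r\|^2>0.$$
This excludes $t=0$, for which $r^Th=h^TAh>0$. Thus $r=\nabla\Phi_A(x)$, and convexity gives
$$\Phi_A(z)\ge\Phi_A(x)-r^Th\ge\Phi_A(x)+\frac{\|r\|^2}{2\nu}\ge\Big(1+\frac1\nu\Big)\Phi_A(x).$$
The result follows from the choice of $J$. ∎

To count expansions, we use the fact that few orthonormal directions can be far from eigenvectors with eigenvalue near one. A similar fact underlies the superlinear convergence of CG for compact perturbations of the identity [20].

**Lemma 4.2** *Let $\eta:=\min\{\nu,1/100\}$. The number of expansions is at most*
$$\min\Big\{n,\;4J+\frac D{\eta^2\log(2+\nu)}\Big\}.$$

**Proof:** The vectors $w/\|w\|$ added to $V$ are orthonormal, which gives the bound $n$.

Let $G:=I-(1+\nu)(A+\nu I)^{-1}$. An eigenvalue $\mu\ge1$ of $A$ gives the eigenvalue $(\mu-1)/(\mu+\nu)\in[0,1)$ of $G$. By concavity of the logarithm,
$$\frac{\mu-1}{\mu+\nu}\le\min\Big\{1,\frac{\mu-1}{1+\nu}\Big\}\le\frac{\log\mu}{\log(2+\nu)}.$$
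Thus $\|G\|_F^2\le\operatorname{tr}G\le D/\log(2+\nu)$. Call an expansion *ordinary* if $\|Gw\|\le\eta\|w\|$. By orthonormality, at most $\|G\|_F^2/\eta^2$ expansions are not ordinary. It remains to show that at most four ordinary expansions occur at any one center $z$.

Let $h_*:=-(A+\nu I)^{-1}(Az-b)$. Then $g=(A+\nu I)(h-th_*)$, so $(1+\nu)(h-th_*)=(I-G)g$. At an expansion, (13) gives $\|g-w\|\le8\theta\|w\|\le8\eta\|w\|$. At an ordinary one, it follows that
$$\|(1+\nu)(h-th_*)-w\|\le\|(I-G)(g-w)\|+\|Gw\|\le9\eta\|w\|.\tag{14}$$
Since $h\perp w$, this forces $t=1$.

Put $\Delta(V):=(1+\nu)\operatorname{dist}(h_*,V)$. Since $h\in V$ and $w\perp V$, inequality (14) gives
$$\Delta(V)\ge(1-9\eta)\|w\|>0,\qquad\Delta(V+\operatorname{span}\{w\})\le9\eta\|w\|\le10\eta\,\Delta(V).\tag{15}$$
Moreover, $\nu\|h\|\le\|w\|+\|\hat r\|\le6\|w\|$. Using (14), (15) and $\eta\le\min\{\nu,1/100\}$, we get
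$$(1+\nu)\|h_*\|\le\big(6(1+1/\nu)+1+9\eta\big)\|w\|\le8(1+1/\nu)\Delta(V)\le(10\eta)^{-3}\Delta(V).$$
On the other hand, $\Delta$ never increases while $z$ is fixed. Just before the $j$th ordinary expansion at $z$, (15) therefore gives $\Delta(V)\le(10\eta)^{j-1}(1+\nu)\|h_*\|$. The last two inequalities imply $j\le4$. ∎

Step 2(c) is recursive ridge regression, performed only after a poor prediction. Its analysis by a determinant follows the online learning literature [2, 5]. Two features matter here. An update gains a factor of order $1/\delta$ on average, and $\epsilon$ enters the determinant in only one direction.

**Lemma 4.3** *If $\dim V=m$ at some point of the run, then the number $U$ of updates made so far is $\mathcal O(m(1+\log\kappa/p)+L/p)$.*

**Proof:** While $V=\{0\}$ we have $\hat r=r$, so no update occurs. We may therefore assume $U\ge m\ge1$.

Index the updates by $i$, and let $B_i$ and $S_i$ be the matrices after update $i$. Put
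$$f_i:=\frac{x_i}{\|\tilde r_i\|}\in V,\qquad y_i:=\frac{\tilde r_i+t_ib}{\|\tilde r_i\|},\qquad e_i:=y_i-B_{i-1}f_i.$$
Then $\|y_i-Af_i\|\le2\delta$ and $\|e_i\|^2>\delta$. The update reads $S_i=S_{i-1}+f_if_i^T$ and $B_i=B_{i-1}+e_if_i^TS_i^{-1}$.

For a matrix $Y$, let $Q_i(Y):=\operatorname{tr}\big((Y-B_i)S_i(Y-B_i)^T\big)\ge0$. Completing the square gives
$$Q_{i-1}(Y)+\|Yf_i-y_i\|^2=Q_i(Y)+\|e_i\|^2\big(1-f_i^TS_i^{-1}f_i\big),$$
and $1-f_i^TS_i^{-1}f_i=\det S_{i-1}/\det S_i$. Summing over $i$ with $Y=AP_V$, we obtain
$$\delta\sum_{i=1}^U\frac{\det S_{i-1}}{\det S_i}\le\lambda\|AP_V\|_F^2+4\delta^2U\le\delta^2m+4\delta^2U\le5\delta^2U.$$
By the arithmetic-geometric mean inequality,
$$\det S_U/\det S_0\ge(5\delta)^{-U}.\tag{16}$$

For an upper bound, note that $f_i=(A^{-1}r_i+t_ix_*)/\|\tilde r_i\|$. The component of $f_i$ orthogonal to $x_*$ thus has norm at most $2$. Since step 2(b) did not return and $\|x_*\|\le\|b\|$, we also have $\|f_i\|\le4\sqrt{\kappa/\epsilon}$.

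Choose an orthonormal basis of $V$ in which $m-1$ vectors are orthogonal to $x_*$. The matrix $S_U/\lambda$ is the identity on $V^\perp$. Hadamard's inequality on $V$, followed by the arithmetic-geometric mean inequality, gives
$$\frac{\det S_U}{\det S_0}\le\Big(1+\frac{4U}{\lambda m}\Big)^m\Big(1+\frac{16\kappa U}{\epsilon\lambda}\Big)\le\Big(\frac{5U}{\lambda m}\Big)^m\frac{17\kappa U}{\epsilon\lambda}.$$
Combining this with (16), and using $m\log(U/m)+\log U\le U$, we find that
$$U(p-\log5-1)\le m\log\frac5\lambda+\log\frac{17\kappa}{\epsilon\lambda}.$$
The left side is at least $Up/2$, and $\log\lambda^{-1}=2p+2\log\kappa$. The result follows. ∎

**Proof of Theorem 2.1(a):** We choose $\nu$ so that there are $\mathcal O(k)$ expansions and $J=\mathcal O(k+L/p)$.

If $k=n$, take $\nu=\theta$. Then $J\le1+2L/p$, and there are at most $n$ expansions.

Otherwise $k=K+L/p$, and we take $\nu=\max\{\theta,(D/L)^{1/4}\}$. Let $\psi:=\max\{D/L,L/D\}$, so that $K\ge\max\{D,L\}/(1+\log\psi)$.

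- If $D\ge L$, then $\nu=\psi^{1/4}$ and $\eta=1/100$. We have $J\le1+2\nu L=1+2D\psi^{-3/4}=\mathcal O(K)$ and $D/\log(2+\nu)=\mathcal O(K)$.
- If $D<L$, then $1/\nu=\min\{e^{p/2},\psi^{1/4}\}$, so $J=\mathcal O(L/p+K)$. Also $\eta\ge\psi^{-1/4}/100$, so $D/\eta^2=\mathcal O(L\psi^{-1/2})=\mathcal O(K)$.

In both cases, Lemma 4.2 gives $\mathcal O(k)$ expansions.

Lemma 4.3 now bounds the number of updates by $\mathcal O(N_*)$. Every query except possibly the last causes an update, an expansion or a move. The algorithm therefore halts after $\mathcal O(N_*)$ queries, and its output is correct by Lemma 4.1. ∎

The work between queries is polynomial. On $V^\perp$ we have $B=0$ and $S=\lambda I$, so both matrices can be stored through their action on an orthonormal basis of $V$. A step then takes $\mathcal O(nk+k^3)$ arithmetic operations.

## 5 Concluding Remarks

For fixed small $\epsilon$ and in high dimension, Corollary 2.2 describes how far the determinant term of (1) can be moved. With products accurate to order $D$ digits, it improves from $D$ to $D/\log D$ and no further. With order $D/\log D$ digits, the optimal cost is of order $D$. With a fixed number of digits, it is of order $D^2/\log D$. Polynomial dependence on $\log\det A$ thus survives inexact products, but linear dependence does not.

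The results have three limits. First, the errors are worst-case and normwise, and we make no claim about a particular rounding rule. When $K\ge L/p$, inequality (7) shows that the oracles of Subsection 3.3 also satisfy
$$|\tilde r_i-r_i|\le\delta|r_i|+2\kappa^{-1/16}\|r\|$$
in every coordinate. We do not know whether the lower bound holds without the second term.

Second, Algorithm ALS uses exact arithmetic outside the oracle. Allowing this strengthens the lower bound, but it means that the upper bound is not a complete floating-point analysis.

Third, we have not optimized the constants $10^{-4}$, $40$ and $32$. For moderately conditioned systems with $\kappa<k^{32}$, Theorem 2.1(a) still applies, but we do not claim that it is optimal.
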